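\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Half a Nat per Parameter: the Threshold for Existence and Degeneracy of Maximum Likelihood Estimates in High-Order Log-linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete exponential family, the maximum likelihood estimate (MLE) fails to exist when the sufficient statistic lies on the boundary of the convex support. We determine how much data is needed to leave the boundary in log-linear models with interactions of high order. Suppose that the model with all interactions of order at most $k$ among $p$ categorical variables, which has $D$ parameters, is fitted to $n$ observations. The variables are independent with an arbitrary common marginal, and $H$ is the entropy of one observation. As $p\to\infty$, the threshold is $n=D/(2H)$, up to a factor that tends to one as $k$ grows. Above it the MLE exists, and the fitted distribution has entropy $H-D/(2n)+o(H)$. Below it the fit is completely degenerate: the empirical distribution is the only distribution with the observed margins.
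\end{abstract}

\section{Introduction}

This article is motivated by the analysis of large sparse contingency tables, where maximum likelihood estimates often fail to exist. The geometry behind this failure is well understood. The MLE exists exactly when the sufficient statistic is interior to the convex support (Haberman, 1974; Barndorff-Nielsen, 1978; Eriksson et al., 2006). Otherwise, the face containing the statistic carries an extended MLE, and its normal cone gives the directions in which the likelihood increases (Csisz\'ar and Mat\'u\v{s}, 2008; Geyer, 2009; Rinaldo, Fienberg and Zhou, 2009). Rinaldo, Fienberg and Zhou also proposed Shannon's entropy as a measure of degeneracy, and showed in an example how it falls towards the boundary.

This theory does not say which face a random sample will produce. For logistic regression the corresponding question has a sharp answer (Cover, 1965; Cand\`es and Sur, 2020). For log-linear models the convex support has exponentially many vertices and no usable list of facets. Bogdan, Bosy and Skalski (2022) found sharp thresholds, under uniform sampling, for the binary main effects model and for the saturated model. Kahle (2010) showed that fewer than $2^k$ cells always span a face in a model with all interactions of order $k$, a bound that does not grow with the number of variables.

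We show that, for interactions of high order, entropy decides the matter. The MLE exists when the sample carries more than half a nat of entropy per parameter. With less, the sample spans a face of the convex support and the fit reproduces the data. For uniform sampling from $N$ cells the threshold is $D/(2\log N)$. This is the value obtained by Donoho and Tanner (2009) for the faces of a Gaussian random polytope, although our polytope is deterministic and its neighboring vertices are almost parallel as vectors. For other marginals, $\log N$ is replaced by the entropy.

The proofs use several ideas from elsewhere. Our first approximation to a supporting hyperplane is the Hebbian energy of high-order associative memories, whose natural load is of order $p^{k-1}$ (Gardner, 1987; Newman, 1988; Bovier and Niederhauser, 2001). Existence is proved by a truncated second moment argument of the kind used by Talagrand (2000), and the constant is that of the random energy model (Derrida, 1981). The main work is on the other side. At this load the Hebbian energy peaks only \emph{near} the observations, while a face requires all of them to be exact global maxima of equal height. We repair it in rounds, in the spirit of Kim and Roche (1998). To retain independence, each round deletes a smaller part of the data than the previous one, a device related to that of Bousquet, Klochkov and Zhivotovskiy (2020).

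Section \ref{sec:main} describes the setting and states the main result. Section \ref{sec:deg} applies it to degeneracy, and Section \ref{sec:disc} discusses its limits. The appendices contain the proofs.

We close with some notation. We write $\ip{x}{y}$ and $|x|$ for the Euclidean inner product and norm, and $e_l$ for the elementary symmetric polynomial of degree $l$. Logarithms are natural. The distance between two cells is the number of variables in which they differ.

\section{Log-linear Models and Their Convex Support}\label{sec:main}

\subsection{Settings}

Let $\X=\{1,\dots,q\}^p$ with $q\ge2$. The \emph{model of order $k$} consists of the positive distributions on $\X$ whose logarithm is a sum of functions of at most $k$ variables each. Its dimension is
\[
D=\sum_{l=1}^k\binom pl(q-1)^l .
\]
The sufficient statistic is the collection of $k$-way margins of the empirical distribution. The convex support $\mathrm P$ is the set of margins of all distributions on $\X$, a $D$-dimensional polytope with one vertex for each cell. The extended MLE $\widehat P$ is the distribution of largest entropy with the observed margins. The MLE exists if and only if these margins are interior to $\mathrm P$, that is, if and only if $\widehat P$ has full support.

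Fix a strictly positive distribution $\pi$ on $\{1,\dots,q\}$, and write $\pi$ also for its $p$-fold product. The observations $X_1,\dots,X_n$ are independent draws from this product. Set
\[
H=-p\sum_{\alpha=1}^q\pi(\alpha)\log\pi(\alpha),\qquad n^*=\frac{D}{2H}.
\]

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every $\pi$ and $0<\varepsilon<1/2$ there is a $k_0$ such that, for each fixed $k\ge k_0$, the following hold with probability tending to one as $p\to\infty$.
\begin{enumerate}
\item If $n\ge(1+\varepsilon)n^*$, the MLE exists.
\item If $n\le(1-\varepsilon)n^*$, the empirical distribution is the only probability distribution on $\X$ with the observed $k$-way margins. In particular, it equals $\widehat P$ and the MLE does not exist.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks}
\begin{enumerate}
\item If $k\to\infty$ slowly enough with $p$, the threshold is $(1+o(1))n^*$.
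\item In part 1 the MLE exists in every log-linear submodel as well.
\item Part 2 is also a statement about disclosure. Below the threshold, the $k$-way margins determine every record in the data, without the use of integrality. Above it, they are compatible with a distribution that is positive on every cell.
\end{enumerate}

The theorem identifies the face that contains the sufficient statistic.

\begin{corollary}\label{cor:face}
In case 1 of Theorem \ref{thm:main}, no proper face of $\mathrm P$ contains all the observed cells. In case 2, with probability tending to one, they are the vertices of a face of $\mathrm P$ that is an $(n-1)$-simplex. Its normal cone, which is the recession cone of the negative log-likelihood, has dimension $D-n+1$.
\end{corollary}

\section{Application to Degeneracy}\label{sec:deg}

Let $V$ be the entropy of $\widehat P$. Below the threshold $V\le\log n$, which is negligible compared with $H$. The next result describes the approach to this state from above.

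\begin{theorem}\label{thm:entropy}
In the setting of Theorem \ref{thm:main}, suppose that $(1+\varepsilon)n^*\le n=O(n^*)$. Then
\[
V=H-\frac{D}{2n}+o_{\mathbb P}(p).
\]
\end{theorem}

Thus the fit loses a fraction $n^*/n$ of the true entropy, and the MLE ceases to exist when none is left.

There is a simple way to read the constant. The likelihood ratio statistic for the true distribution is $G^2=2n(H-V+o_{\mathbb P}(p))$. On both sides of the threshold, our results give
\[
G^2=(1+o_{\mathbb P}(1))\min\{D,\,2nH\}.
\]
Here $D$ is the value predicted by Wilks' theorem, and $2nH$ is the value for the saturated model. To first order, the classical prediction remains correct until it becomes impossible.

As an example, take the variables to be the $p$ dyads of a graph, and observe $n$ independent Erd\H os--R\'enyi graphs with a fixed edge probability. The model of order $k$ is the exponential random graph model with one parameter for each labeled subgraph having at most $k$ edges. Its fit is supported on the observed graphs when $n\le(1-\varepsilon)n^*$, and has entropy of order $p$ when $n\ge(1+\varepsilon)n^*$ and $n=O(n^*)$.

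\section{Discussion}\label{sec:disc}

For the models studied here, nonexistence of the MLE, collapse of the fitted entropy and reconstruction of the data from its margins occur at the same sample size. That size depends only on the number of parameters and on the entropy of the data.

The result has two limits. First, for a given $k$ the threshold is located only within a factor $1\pm\varepsilon$, and we have not tried to make $k_0$ small. Some condition on $k$ is needed. For $k=2$ and uniform binary data, $n^*$ is about $0.36p$, but any $p$ observations lie on a hyperplane, and the square of its equation defines a proper face. We do not determine the exact constant for a fixed $k$. Second, the true distribution is a product with equal marginals. It is natural to ask whether $D/(2H)$ remains the threshold for dependent data.

\appendix
\section{Proofs}\label{app:A}

\subsection{Conventions}

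The letters $C,c$ denote positive constants that depend only on $\pi$ and $\varepsilon$. The symbols $O,o$ refer to $p\to\infty$ and may depend on $k$. A quantity is \emph{negligible} if it is $O(p^{-j})$ for every $j$, and \emph{w.o.p.}\ means outside an event of negligible probability. A random variable has \emph{proxy} $v$ if its absolute value exceeds $\sqrt{vz}$ with probability at most $2e^{-z}$.

Existence of the MLE is preserved when observations are added. The uniqueness in part 2 of Theorem \ref{thm:main} is preserved when they are removed. We therefore assume $n^*/2\le n=O(n^*)$.

Identify the levels with vectors in $\mathbb R^{q-1}$ that have mean zero and identity covariance under $\pi$. Then $\ip{\alpha}{\alpha'}=1\{\alpha=\alpha'\}/\pi(\alpha)-1$. A cell $x=(x_1,\dots,x_p)$ becomes a vector in $\mathbb R^d$, where $d=(q-1)p$. We call the indices $i\le p$ \emph{sites}. Polynomials are affine in each $x_i$, and $\nabla_i$ is the gradient in $x_i$. The monomials are orthonormal for the $L^2(\pi)$ norm $\|\cdot\|$. Those of degrees $1,\dots,k$ span the model space $\mathcal H$.

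By hypercontractivity (O'Donnell, 2014, Chapter 10), a polynomial of degree at most $l$ satisfies $\|f\|_{L^r}\le(Cr)^{l/2}\|f\|$ for $r\ge2$. Hence, for some $c_l>0$,
\begin{equation}\label{eq:hyper}
\pi\{|f|>p^{0.01}\|f\|\}\le e^{-p^{c_l}}.
\end{equation}
Whenever we apply the inequality of Bernstein or Hoeffding to a sum of independent polynomials, we first truncate them using \eqref{eq:hyper}.

Write $e_l(x,y)=e_l(\ip{x_1}{y_1},\dots,\ip{x_p}{y_p})$ and
\[
K=\sum_{l=1}^ke_l,\qquad \kappa=\frac{e_k}D,\qquad g=\frac{e_{k-1}}D,\qquad m(x,y)=\frac{\ip xy}d .
\]
The kernel $K$ reproduces $\mathcal H$, and $e_l$ reproduces the homogeneous polynomials of degree $l$. We have $D=(1+O(1/p))d^k/k!$, and Newton's identities give
\begin{equation}\label{eq:newton}
e_l(x,y)=\ip xy^l/l!+O\big(p\,(|\ip xy|+\sqrt p)^{l-2}\big).
\end{equation}
By Hoeffding's inequality, $\pi\{y:|m(x,y)|\ge u\}\le2e^{-c_0pu^2}$ for all $x$, where $c_0$ depends only on $\pi$. Thus
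\begin{equation}\label{eq:tail}
\E_y\big[e^{c_0pm(x,y)^2/2};\ |m(x,y)|>p^{-0.3}\big]\quad\text{is negligible.}
\end{equation}
Also, for any deterministic set $W$ of sites, w.o.p.
\begin{equation}\label{eq:reg}
\Big|\sum_{i\in W}X_{ai}\Big|\le p^{0.6},\qquad\Big|\sum_{i\in W}\ip{X_{ai}}{X_{bi}}\Big|\le p^{0.6}\qquad(a\ne b).
\end{equation}
The first bound controls the frequencies of the levels, so $\sum_{i\in W}|X_{ai}|^2=(q-1)|W|+O(p^{0.6})$. We use \eqref{eq:reg} for polynomially many sets $W$.

Let $\T=\{x:|\sum_ix_i|\le p^{0.99}\}$. Its complement has negligible probability. On $\T$ we have $\pi(x)=e^{-H+o(p)}$ and $m(x,x)=1+o(1)$. For $x\in\T$ put $N(x)=\{y\in\T:|m(x,y)|>1-\eta\}$.

The constants are chosen in the following order, and $C,c$ do not depend on them. First $\rho$ is small. Then $\zeta$ is small in terms of $\rho$ and $\varepsilon$. Then $\eta<1/4$ is so small that $|N(x)|\le e^{\zeta p}$. This is possible because $N(x)$ lies in two Euclidean balls of radius $\sqrt{3\eta d}$. Finally $k$ is large. In particular,
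\begin{equation}\label{eq:k}
16H(1-\eta)^{k-2}\le c_0p .
\end{equation}

\subsection{Existence}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}, part 1, and of the lower bound in Theorem \ref{thm:entropy}}]
Identify $\mathrm P$ with the convex hull of the functions $K(x,\cdot)\in\mathcal H$. The sufficient statistic is $\mu=n^{-1}\sum_aK(X_a,\cdot)$. For $\theta\in\mathcal H$, hypercontractivity gives $\max\theta\ge\|\theta\|_{L^1}/2\ge c^k\|\theta\|$. So $\mathrm P$ contains the ball of radius $c^k$ about the origin. We construct a distribution whose mean overshoots $\mu$.

Fix $1<\beta\le1+\varepsilon/4$ and $0<\delta\le\varepsilon H/(8p)$. Put $\Lambda=\beta^2D/n$, so that $\Lambda/2+\delta p\le(1-\varepsilon/8)H$. For $x\in\T$, let $\widetilde K(x,\cdot)$ be $K(x,\cdot)$ truncated at $p^{0.1}\sqrt D$ and then centered. By \eqref{eq:hyper}, the two differ negligibly in norm. Define
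\[
w(x)=\prod_{a=1}^n\Big(1+\frac{\beta\widetilde K(x,X_a)}n\Big),\qquad
\bar w(x)=w(x)\,1\{x\in\T,\ w(x)\le e^{\Lambda/2+\delta p}\}.
\]
Each factor is $1+o(1)$, and $\E w(x)=1$. Up to a negligible relative error,
\begin{equation}\label{eq:pair}
\E\,w(x)w(y)=(1+\beta^2K(x,y)/n^2)^n .
\end{equation}
We divide the pairs $x,y\in\T$ into three ranges according to $m=m(x,y)$.

Suppose that $|m|\le p^{-0.3}$. Then $K(x,y)/n=O(1)$. Expanding each factor to second order gives $\E\,w(x)^{1+t}w(y)=e^{t(1+t)\Lambda/2+o(p)}$ for fixed $t>0$. Hence
\[
\E\big[w(x)w(y);\ w(x)>e^{\Lambda/2+\delta p}\big]\le e^{t^2\Lambda/2-t\delta p+o(p)},
\]
which is negligible for small $t$. The same holds without the factor $w(y)$. So $\bar w$ may be replaced by $w$ in this range, and in first moments.

If $p^{-0.3}<|m|\le1-\eta$, then \eqref{eq:pair} is $O(e^{c_0pm^2/2})$ by \eqref{eq:newton} and \eqref{eq:k}. By \eqref{eq:tail}, these pairs contribute negligibly to $\E\sum_{x,y}\pi(x)\pi(y)\bar w(x)\bar w(y)$.

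The pairs with $|m|>1-\eta$ also contribute negligibly, since $\sum_{y\in N(x)}\pi(y)\bar w(y)\le e^{\zeta p-\varepsilon H/8+o(p)}$.

Let $Z=\sum_x\pi(x)\bar w(x)$ and $\Gamma=\sum_x\pi(x)\bar w(x)K(x,\cdot)$. Under $\pi\otimes\pi$ we have $\E K=0$, $\E K^2=D$ and $\E|K|^3=O(D^{3/2})$, while $|K|=O(D)$ everywhere. In the first range, \eqref{eq:pair} equals $1+\beta^2K/n+O(K^2/n^2)$. Therefore $\E(Z-1)^2=o(1)$, and
\[
\E\|\Gamma\|^2=\frac{\beta^2D}n+O\Big(\frac{D^{3/2}}{n^2}\Big),\qquad
\E\ip\Gamma\mu=\frac{\beta D}n+o(1),\qquad \E\|\mu\|^2=\frac Dn .
\]
Since $D^{3/2}/n^2=O(p^{2-k/2})$, we obtain $\E\|\Gamma-\beta\mu\|^2=o(1)$.

Thus $\nu=\pi\bar w/Z$ has mean $\beta'\mu+\xi$, where $\beta'=\beta/Z\to\beta$ and $\|\xi\|\to0$ in probability. Write
\[
\mu=\frac1{\beta'}(\beta'\mu+\xi)+\Big(1-\frac1{\beta'}\Big)\frac{-\xi}{\beta'-1}.
\]
With probability tending to one, $-\xi/(\beta'-1)$ is interior to $\mathrm P$, and then so is $\mu$.

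Finally, $\nu(x)\le e^{-H+\Lambda/2+\delta p+o(p)}$ for all $x$. Concavity of entropy gives $V\ge(H-\Lambda/2-\delta p-o(p))/\beta'$. The choice of $k$ did not depend on $\beta$ or $\delta$, so we may let $\beta\downarrow1$ and $\delta\downarrow0$.
\end{proof}

\subsection{The Hebbian energy}

Define
\[
J(x)=\sum_a\kappa(x,X_a),\qquad U(x)=p^{-1.97}\Big|\sum_ix_i\Big|^2 .
\]
The penalty $U$ is a sum of functions of two variables. It exceeds $p^{0.01}$ outside $\T$, and $U(X_a)\le p^{-0.77}$ by \eqref{eq:reg}. For a polynomial $f$, write
\[
\mathcal R_bf(x)=f(x)-f(X_b)-\ip{\nabla f(X_b)}{x-X_b}.
\]
Let $J^*(x)$ be the sum of the terms of $J(x)$ with $|m(x,X_a)|\le1-\eta$. By \eqref{eq:newton}, \eqref{eq:k} and Lemma \ref{lem:mgf}, for all $x$ and $0<\lambda\le4H$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda J^*(x)}\le\exp\big\{\lambda^2n\kappa(x,x)/(2D)+o(p)\big\}.
\end{equation}

\begin{lemma}\label{lem:hebb}
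W.o.p.\ the following hold for every $b$.
\begin{enumerate}
\item $J(X_b)=1+O(p^{-0.4})$ and $\max J=O(1)$.
\item $J(x)\le\kappa(x,X_b)+2\sqrt{\zeta pn/D}$ for $x\in N(X_b)$.
\item If $n\le n^*$ and $x$ is at distance $r\le\rho p/k$ from $X_b$, then $\mathcal R_bJ(x)\le C(\rho+\sqrt\zeta)kr/p$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Given $X_b$, the other terms of $J(X_b)$ are independent and centered, with total variance $O(1/p)$. The first claim follows from Bernstein's inequality. By \eqref{eq:mgf} and a union bound, $\max J^*=O(1)$. The observations are nearly orthogonal by \eqref{eq:reg}, so $J(x)-J^*(x)$ has $O(1)$ terms, each $O(1)$.

2. For $x\in N(X_b)$, near orthogonality gives $|m(x,X_a)|\le1-\eta$ for $a\ne b$. Condition on $X_b$ and apply \eqref{eq:mgf} to the other observations, with $\lambda=2\sqrt{\zeta pD/n}$. Each of the at most $e^{\zeta p}$ cells fails with probability at most $e^{-2\zeta p+o(p)}$.

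3. Condition on $X_b$, and let $f(y)=[\mathcal R_b\kappa(\cdot,y)](x)$. Lemma \ref{lem:taylor} gives $|f(X_b)|\le C(kr/p)^2$ and $\|f\|^2\le C(kr/p)^2/D$. The other observations lie w.o.p.\ in $\mathcal G=\{y:|m(X_b,y)|\le p^{-0.4}\}$. On $\mathcal G$,
\[
f(y)=\kappa(x,y)+O(p^{-0.4(k-1)}),\qquad |m(x,y)|\le Cr/p+p^{-0.4}.
\]
Take $\lambda=\sqrt\zeta\,p^2/(kr)$. On $\mathcal G$ we have $\lambda|f|\le1/p$ if $|m(x,y)|\le p^{-0.3}$, and $\lambda|f|\le Cp|m(x,y)|^{k-1}$ otherwise. So Lemma \ref{lem:mgf} applies. It shows that the sum of $f1_{\mathcal G}(X_a)$ over $a\ne b$ exceeds $C\sqrt\zeta\,kr/p$ with probability at most $e^{-2\zeta p}$. For large $k$ there are at most $e^{\zeta p}$ cells $x$ to consider.
\end{proof}

\begin{proof}[{\bf Proof of the upper bound in Theorem \ref{thm:entropy}}]
Take $\lambda=D/n$ and $\theta=\log\pi+\lambda(J-U)$. The mean of $\theta$ is determined by the margins, so Gibbs' inequality gives
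\[
V\le\log\sum_xe^{\theta(x)}-\frac1n\sum_a\theta(X_a)=\log\sum_xe^{\theta(x)}+H-\lambda+o(p).
\]
The cells outside $\T$ contribute at most $1$ to the sum. By Lemma \ref{lem:hebb}, the cells in $\bigcup_aN(X_a)$ contribute at most $\exp\{\zeta p-H+\lambda+2\sqrt{\zeta p\lambda}+o(p)\}$. This is at most $e^{\lambda/2}$, since $\lambda/2\le H/(1+\varepsilon)$ and $\zeta$ is small. On the remaining cells $J=J^*$. By \eqref{eq:mgf} and Markov's inequality, they contribute at most $e^{\lambda/2+o(p)}$.
\end{proof}

\subsection{Making every observation a local maximum}

From now on $n=(1-\varepsilon+o(1))n^*$, so $c\le np/D\le C$. Regard the data as an array $X=(X_{ai})$, with one row per observation and one column per site. For a deterministic set $B$ of entries, $X^B$ is the array with those entries replaced by zero. A \emph{correction on $B$} is a polynomial
\begin{equation}\label{eq:corr}
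G(x)=\sum_{(a,i)\in B}u_{ai}\ip{x_i}{X_{ai}}\,g(x,X_a^B),
\end{equation}
where the real coefficients $u_{ai}$ are functions of $X^B$. It is homogeneous of degree $k$. Given $X^B$, it is linear in independent centered vectors. We say that it has \emph{size} $\delta$ if $\sum_iu_{ai}^4\le\delta^4p$ for all $a$, and that it is \emph{balanced} if $\sum_iu_{ai}=0$ for all $a$. Lemma \ref{lem:corr} bounds such polynomials.

\begin{proposition}\label{prop:local}
There is a sum $G$ of $(\log p)^{O(1)}$ balanced corrections such that, w.o.p., their sizes add up to at most $k^{-10}$, and
\[
\ip{\nabla_j(J+G)(X_b)}{\alpha-X_{bj}}\le-\frac k{4d}
\]
for all $b,j$ and all levels $\alpha\ne X_{bj}$.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Let $M_1=k^8$, $M_{t+1}=M_t^{k^2}$ and $\tau_t=2^{-t-1}$. Let $T$ be the first index with $M_T\ge\log^{10}p$, so that $M_T=(\log p)^{O(1)}$. The \emph{classes} of round $t$ are the sets of entries $(a,i)$ with a given value of $a+i$ modulo $M_t$. Each round refines the previous one. Let $B_t(a,i)$ be the class containing $(a,i)$.

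A \emph{masked array} $Y$ is $X$ with a deterministic union of classes set to zero. We define the following objects for all masked arrays, by recursion on $t$. Let $C_0$ be the largest Euclidean distance between two levels. Start from $P^0=0$ and $G_a^0(Y;x)=\kappa(x,Y_a)$, and set
\begin{align*}
F^t_{bj}(Y)&=\frac{C_0d}k\sum_{t'\le t}\sum_{a\ne b}\nabla_jG_a^{t'}(Y;x)\Big|_{x=Y_b},\\
P^t_{ai}(Y)&=F^{t-1}_{ai}\big(Y^{B_t(a,i)}\big),\\
v^t_{ai}(Y)&=\big(|P^t_{ai}(Y)-P^{t-1}_{ai}(Y)|-\tau_t\big)_+,\qquad u^t_{ai}=2(v^t_{ai}-\bar v^t_{ai}),\\
G_a^t(Y;x)&=\sum_iu^t_{ai}(Y)\ip{x_i}{Y_{ai}}\,g\big(x,Y_a^{B_t(a,i)}\big).
\end{align*}
Here $\bar v^t_{ai}$ is the average of $v^t$ over the entries of row $a$ in $B_t(a,i)$. In words, $F^t$ is the interference felt at an entry, $P^t$ predicts it without looking at that entry's class, and $v^t$ compensates for large changes in the prediction.

Since the classes are nested, the restriction of $u^t(Y)$ to a class $B$ of round $t$ depends only on $Y^B$. Hence $G=\sum_{t=1}^T\sum_aG^t_a(X;\cdot)$ is a sum of balanced corrections, one for each class.

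The estimates below hold w.o.p.\ for any fixed mask. The induction involves only $(\log p)^{O(1)}$ masks, so the exceptional probabilities can be added.

\emph{Step 2: a norm for arrays.} Let $L=\lceil e^{\sqrt{\log p}}\rceil$. Cut each intersection of a row or a column with a class of round $T$ into \emph{chunks} of between $L$ and $2L$ entries. For an array $Z$, let $\tn Z$ be the least $\sigma$ such that any $s$ entries of any chunk satisfy
\[
\sum_e|Z_e|\le\sigma\sqrt{s\,z_s},\qquad z_s=s\log(2eL/s)+\log^2p .
\]
Let $|Z|_4^4$ be the largest average of $|Z_e|^4$ over a chunk. If $\tn Z\le\sigma$, the $s$-th largest entry of a chunk is at most $\sigma\sqrt{z_s/s}$. Treating $s\le\log^2p$ and $s>\log^2p$ separately, we get
\begin{equation}\label{eq:profile}
\max_e|Z_e|\le C\sigma\log p,\qquad |Z|_4\le C\sigma,\qquad
\big|(|Z|-\tau)_+\big|_4\le C\sigma\big(e^{-\tau^2/(8\sigma^2)}+L^{-1/5}\big).
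\end{equation}

A \emph{test} is a sum $\sum_e\ip{\lambda_e}{Z_e}$ over $s$ entries of a chunk, where each $\lambda_e$ is a signed coordinate vector. If every test has proxy $\sigma^2s$, a union bound gives $\tn Z\le C\sigma$ w.o.p. Only deviations $z\le p^{o(1)}$ are used. There are $\exp(p^{o(1)})$ tests, so each may have its own exceptional event of the size in \eqref{eq:hyper}. All other exceptional events below are shared by the tests of a chunk.

Fix a test, let $I$ be the set of rows meeting its chunk, and condition on those rows. By \eqref{eq:newton} and \eqref{eq:reg}, the terms with $a\in I$ contribute $o(1/p)$ to $F^t$ on the chunk, and we discard them. Define
\[
f(y)=\frac{C_0d}k\sum_{e=(b,j)}\ip{\lambda_e}{\nabla_j\kappa(\cdot,y)(Y_b)} .
\]
The test applied to $F^0$, and to $F^t-F^{t-1}$, then equals
\begin{equation}\label{eq:test}
\sum_{a\notin I}f(Y_a),\qquad\text{respectively}\qquad
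\sum_B\ \sum_{(a,i)\in B,\ a\notin I}u^t_{ai}\ip{Y_{ai}}{\nabla_if(Y_a^B)},
\end{equation}
where $B$ runs over the classes of round $t$.

Each summand of $f$ has squared norm at most $C/(kn)$. Distinct summands have inner product $O(1/(np))$: in a row they share only $O(p^{k-2})$ monomials, and in a column we use \eqref{eq:reg}. Now let $Y'=Y^{B'}$, where $B'$ is a class modulo $M\in\{M_1,\dots,M_T\}$, and let $f'$ be the corresponding polynomial. Only monomials meeting a newly masked site differ. Hence
\begin{equation}\label{eq:fnorm}
\sum_i\|\nabla_if\|^2=k\|f\|^2\le\frac{Cs}n,\qquad \|f-f'\|^2\le\frac{Cs}{Mn}.
\end{equation}
Note also that a given monomial meets $B'$ in at most $2kn/M$ rows.

\emph{Step 3: the estimates.} Let $\Lambda_0=C$ and $\Lambda_t=C^kM_t\Lambda_{t-1}$. For large $k$, induction gives $\Lambda_{t-1}\le M_t^{1/20}/2$. We claim that
\begin{align}
|v^t(Y)|_4&\le M_t^{-10}&&(1\le t\le T),\label{eq:E1}\\
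\tn{F^t(Y)-F^{t-1}(Y)}&\le M_t^{-1}&&(1\le t\le T),\label{eq:E2}\\
\tn{F^t(Y)-F^t(Y')}&\le\Lambda_tM^{-1/4}&&(0\le t\le T).\label{eq:E3}
\end{align}

We begin with $F^0$. The first sum in \eqref{eq:test} has independent centered terms, with total variance at most $Cs/k$. The sum $\sum_a[f(Y_a)-f'(Y'_a)]$ has variance at most $Cs/M$. Bernstein's inequality gives $\tn{F^0}\le C/\sqrt k$, and \eqref{eq:E3} for $t=0$. By \eqref{eq:profile}, $|v^1|_4\le e^{-ck}$, which implies \eqref{eq:E1} for $t=1$.

Next consider a sum over one class,
\[
S=\sum_{(a,i)\in B,\ a\notin I}u_{ai}\ip{X_{ai}}{\gamma_{ai}(X^B_a)},
\]
where $u$ depends only on $X^B$ and $|u|_4\le\delta$. Suppose that $\gamma_{ai}$ is a sum of some of the terms of $\nabla_ih$, for a homogeneous polynomial $h$ of degree $k$. Suppose also that each term is used for at most $\vartheta n$ values of $a$, where $\vartheta\ge1/M_T$. Hypercontractivity and Hoeffding's inequality give $\sum_a|\gamma_{ai}(X_a^B)|^4\le C^k\vartheta n\|\nabla_ih\|^4$. Given $X^B$, the Cauchy--Schwarz inequality in each column shows that $S$ has proxy
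\begin{equation}\label{eq:holder}
C\sum_{a,i}u_{ai}^2|\gamma_{ai}|^2\le C^k\delta^2\sqrt\vartheta\;n\|h\|^2 .
\end{equation}
For $t\ge2$, apply this to the $M_t$ classes in \eqref{eq:test}. Since $|u^t|_4\le4|v^t|_4$ and $C^k\le M_t$, we see that \eqref{eq:E1} implies \eqref{eq:E2}.

To prove \eqref{eq:E3} for $t\ge1$, pass from $Y$ to $Y'$ in the second sum of \eqref{eq:test} in three stages.
\begin{itemize}
\item Replace $u^t(Y)$ by $u^t(Y')$. By \eqref{eq:E3} for earlier rounds, we can apply \eqref{eq:holder} with $\delta=C\Lambda_{t-1}M^{-1/4}$.
\item Replace $f$ by $f'$, and apply \eqref{eq:holder} with $h=f-f'$.
\item Replace $Y_a$ by $Y_a'$, and apply \eqref{eq:holder} with $\vartheta=2k/M$.
\end{itemize}
Each stage changes the array by at most $C^kM_t\Lambda_{t-1}M^{-1/4}$ in norm, as required.

Given \eqref{eq:E2} for $t$ and \eqref{eq:E3} for $t-1$, we have
\begin{equation}\label{eq:pred}
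\tn{F^t(Y)-P^t(Y)}\le M_t^{-1}+\Lambda_{t-1}M_t^{-1/4}\le M_t^{-1/5}.
\end{equation}
On a class $B$ of round $t+1$, the array $P^{t+1}(Y)-P^t(Y)$ equals $F^t(Y^B)-P^t(Y^B)$. So \eqref{eq:profile} yields
\[
|v^{t+1}|_4\le\exp(-c\,4^{-t}M_t^{2/5})+L^{-1/5}\le M_{t+1}^{-10}.
\]

To close the induction it remains to prove \eqref{eq:E2} for $t=1$, where we cannot afford the factor $C^k$. Fix a class $B$ and a site $i$. Condition also on all columns other than $i$. This fixes the weights $\omega_a=|\nabla_if(Y_a^B)|^2$, for $a\notin I$ with $(a,i)\in B$. As above, we may assume that
\[
\sum_a\omega_a\le2n\|\nabla_if\|^2,\qquad\max_a\omega_a\le p^{0.02}\|\nabla_if\|^2 .
\]
For these $a$ we have $P^1_{ai}=\sum_{b\ne a}A_{ab}Y^B_{bi}$. Here $A_{ab}$ is $C_0d/(kD)$ times $e_{k-1}(Y_a^B,Y_b^B)$, computed without site $i$, and $A_{aa}=0$. The matrix $A$ is also fixed by the conditioning.

W.o.p.\ $\sum_bA_{ab}^2\le C/k$ for every $a$, by Hoeffding's inequality given row $a$. Moreover, $A$ has operator norm $O(\log^2p)$ w.o.p. Indeed, it is $O(1/n)$ times the off-diagonal part of the Gram matrix of $n$ independent vectors, each with squared length $O(n)$ and second moment matrix at most the identity. The matrix Chernoff inequality (Tropp, 2012) bounds that Gram matrix by $O(n\log^2p)$.

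The first of these bounds makes $P^1_{ai}$ subgaussian with proxy $C/k$, apart from an $o(1)$ contribution of the rows in $I$. So the conditional mean of $(v^1_{ai})^2$ is at most $e^{-ck}$. The second shows that $(\sum_a\omega_a(v^1_{ai})^2)^{1/2}$, which is a convex function of column $i$, has Lipschitz constant at most $p^{0.02}\|\nabla_if\|$. A convex $1$-Lipschitz function of independent bounded vectors exceeds its median by $z$ with probability at most $2e^{-cz^2}$ (Talagrand, 1995). Therefore, except with probability $e^{-p}$,
\[
\sum_a\omega_a(v^1_{ai})^2\le Ce^{-ck}n\|\nabla_if\|^2 .
\]
Sum over $i$, and use \eqref{eq:fnorm} and $\bar v^1\le e^{-ck}$. Each class in \eqref{eq:test} then has proxy $Ce^{-ck}s$ given $X^B$. Thus $\tn{F^1-F^0}\le CM_1e^{-ck/2}\le M_1^{-1}$.

\emph{Step 4: conclusion.} Take $Y=X$. By \eqref{eq:E1}, the sizes of the corrections add up to at most $4\sum_tM_t^{-9}\le k^{-10}$. By \eqref{eq:pred} and \eqref{eq:profile}, $F^T-P^T=o(1)$ at every entry. Since $\sum_t\tau_t\le1/2$, it follows that
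\[
\sum_tv^t_{bj}\ge|F^T_{bj}|-\tfrac12-o(1).
\]
The terms of $J+G$ from rows other than $b$ are accounted for by $F^T_{bj}$. Including row $b$ gives
\[
\frac dk\nabla_j(J+G)(X_b)=\Big(1+\sum_t\chi_tu^t_{bj}\Big)X_{bj}+\frac{F^T_{bj}}{C_0}+o(1),
\]
where $\chi_t=(d/k)\,g(X_b,X_b^{B_t(b,j)})=(1-1/M_t)^{k-1}+o(1)$ lies in $[1/2,3/2]$. To justify this, note that a class $B$ not containing $(b,j)$ contributes $O(1/p)$ times $\sum_{i:(b,i)\in B}u_{bi}|X_{bi}|^2$. By balance and Lemma \ref{lem:corr}(2), this is $O(p^{-0.4})$.

Since $\chi_tu^t\ge v^t-3\bar v^t$ and $\bar v^t\le M_t^{-10}$, the coefficient of $X_{bj}$ is at least $|F^T_{bj}|+1/3$. The proposition follows from $\ip{X_{bj}}{\alpha-X_{bj}}\le-1$ and $|\alpha-X_{bj}|\le C_0$.
\end{proof}

\subsection{Constructing the face}

We call the case in which $q=2$, $\pi$ is uniform and $k$ is even the \emph{symmetric case}. There, every polynomial constructed below is invariant under $x\mapsto-x$, and distance from $X_b$ will mean distance from $\{X_b,-X_b\}$.

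\begin{proposition}\label{prop:approx}
There are $c_1>0$, independent of $p$, and a polynomial $Q$ of degree at most $k$ such that, w.o.p.:
\begin{enumerate}
\item $|Q(X_b)-1|\le p^{-0.3}$ for all $b$;
\item $Q(x)\le Q(X_b)-c_1r/p$ if $x$ is at distance $r\le\rho p/k$ from $X_b$;
\item $Q(x)\le1-c_1$ if $x$ is at distance at least $\rho p/(2k)$ from every observation.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $Q=J+G-U$. Part 1 follows from Lemma \ref{lem:hebb}(1), Lemma \ref{lem:corr}(2) and balance.

For part 2, convexity and \eqref{eq:reg} give $U(x)\ge U(X_b)-o(r/p)$. By Proposition \ref{prop:local}, Lemma \ref{lem:hebb}(3) and Lemma \ref{lem:corr}(3),
\[
Q(x)-Q(X_b)\le\frac{kr}p\Big(-\frac1{4(q-1)}+C\rho+C\sqrt\zeta+Ck^{-9}+o(1)\Big).
\]
The bracket is negative and bounded away from zero.

For part 3, we may now assume that every distance exceeds $\rho p/k$. Outside $\T$ we have $Q\le O(1)-p^{0.01}$. On $\T$ we have $Q\le J+Ck^{-9}$.

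Suppose that $x\in N(X_b)$ and $m(x,X_b)>0$. Each changed site lowers $\ip x{X_b}$ by at least one, so $\kappa(x,X_b)\le e^{-\rho/q}+o(1)$. Lemma \ref{lem:hebb}(2) gives $J(x)\le e^{-\rho/q}+C\sqrt\zeta+o(1)$, which suffices. For small $\eta$, two points of $\T$ can have $m<-1+\eta$ only if $q=2$ and $\pi$ is uniform. Then either $k$ is odd and $\kappa(x,X_b)<0$, or we are in the symmetric case and may replace $x$ by $-x$.

On the rest of $\T$ we have $J=J^*$. Apply \eqref{eq:mgf} with $\lambda=(1-\varepsilon/4)D/n$ to get
\[
\mathbb P\{J^*(x)>1-\varepsilon/4\}\le\exp\Big\{-\frac{(1-\varepsilon/4)^2}{1-\varepsilon}H+o(p)\Big\}\le e^{-(1+\varepsilon/4)H+o(p)} .
\]
Since $|\T|=e^{H+o(p)}$, a union bound finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}, part 2}]
We must make the heights of the maxima exactly equal. Let $l_0=10k+20$. Choose sets of sites $W_0\subset\dots\subset W_{l_0}=\{1,\dots,p\}$ whose successive differences have size $\lfloor p/\log p\rfloor$. Each has $(1-o(1))p$ sites. So Proposition \ref{prop:approx} gives a polynomial $Q_l$ for the data restricted to $W_l$.

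Set $E_0=0$ and $\xi^0_a=Q_0(X_a)-1$. Suppose that the residuals $\xi_a^{l-1}$ depend only on the columns in $W_{l-1}$, and that $|\xi_a^{l-1}|\le p^{-1/4}$. On the table with sites $W_l$, let $B$ consist of all entries in the columns $W_l\setminus W_{l-1}$. Let $E_l$ be the correction on $B$ with coefficients $u_{ai}=-p^{0.1}\xi_a^{l-1}/\gamma_l$, where
\[
\gamma_l=\E\Big[g(X_a,X_a^B)\sum_{i\in W_l\setminus W_{l-1}}|X_{ai}|^2\Big].
\]
This number is of order $1/\log p$. By \eqref{eq:reg}, the quantity in brackets equals $\gamma_l(1+O(p^{-0.35}))$. Lemma \ref{lem:corr}(2) then shows that the new residuals
\[
\xi^l_a=Q_l(X_a)-1+E_l(X_a)+p^{0.1}\xi_a^{l-1}
\]
again satisfy $|\xi_a^l|\le p^{-1/4}$. They depend only on the columns in $W_l$. The coefficients of $E_l$ are $O(p^{-0.1})$. By Lemma \ref{lem:corr}, $E_l=o(1)$ everywhere, and $|E_l(x)-E_l(X_b)|=o(r/p)$ at distance $r$ within $W_l$.

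Let $\ell_a$ be the polynomials of Lemma \ref{lem:interp} for the sites $W_0$, and put
\[
\Theta=\sum_{l=0}^{l_0}p^{-l/10}(Q_l+E_l)-p^{-l_0/10}\sum_a\xi_a^{l_0}\ell_a .
\]
The residuals telescope, so $\Theta(X_a)=\sum_lp^{-l/10}$ for every $a$. The last term of $\Theta$ is $O(p^{-3})$ everywhere and depends only on the sites in $W_0$.

Suppose that $x$ is at positive distance at most $3\rho p/(4k)$ from some $X_b$. Proposition \ref{prop:approx}(2), applied to each $Q_l$, gives $\Theta(x)<\Theta(X_b)$. If $x$ is farther than that from every observation, then $\Theta(x)\le1-c_1+o(1)$. Hence the maximizers of $\Theta$ are exactly the $X_a$, together with the $-X_a$ in the symmetric case.

A distribution $\nu$ with the observed margins gives $\Theta$ its maximal value as mean, so it is supported on the maximizers. Outside the symmetric case, the mean of $\ell_a$ shows that $\nu(X_a)=1/n$. In the symmetric case, the margins of order $k-1$ and Lemma \ref{lem:interp} give $\nu(X_a)-\nu(-X_a)=1/n$ for all $a$. Either way, $\nu$ is the empirical distribution.
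\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:face}}]
A face containing the observed cells contains $\mu$, which settles case 1. The vertices of the smallest face containing $\mu$ are the cells charged by some distribution with the observed margins. In case 2 these are the observed cells, which are affinely independent by Lemma \ref{lem:interp}. The identification of the normal cone with the recession cone is in Rinaldo, Fienberg and Zhou (2009).
\end{proof}

\section{Auxiliary Lemmas}

The conventions of Appendix \ref{app:A} remain in force. In Lemmas \ref{lem:corr} and \ref{lem:interp} we assume $n\le n^*$.

\begin{lemma}\label{lem:mgf}
Fix a cell $x$ and a set $\mathcal G$ whose complement has negligible probability. Let $f$ have mean zero, and let $\lambda>0$ satisfy $\lambda^2n\|f\|^2=O(p)$. Suppose that for $y\in\mathcal G$ we have $\lambda|f(y)|\le1/p$ when $|m(x,y)|\le p^{-0.3}$, and $\lambda|f(y)|\le c_0pm(x,y)^2/2$ otherwise. Then
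\[
\E\exp\Big\{\lambda\sum_af1_{\mathcal G}(X_a)\Big\}\le\exp\{\lambda^2n\|f\|^2/2+o(p)\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_0$ be the part of $\mathcal G$ where $|m|\le p^{-0.3}$. By \eqref{eq:tail}, its complement contributes negligibly to $\E e^{\lambda f1_{\mathcal G}}$. On $\mathcal G_0$, expand to second order. The linear term $\lambda\E f1_{\mathcal G_0}$ is negligible by the Cauchy--Schwarz inequality. Now take the $n$-th power.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $y\in\T$, and let $x$ be at distance $r\le p/k$ from $y$. For $l\in\{k-1,k\}$ and $j\in\{1,2\}$, let $h(z)$ be $e_l(x,z)$ minus its Taylor polynomial in $x$ of degree $j-1$ about $y$. Then $\|h\|^2\le C(kr/p)^jd^l/l!$. The same bound holds for $|h(y')|$, whenever $y'$ is $y$ with some sites, possibly none, set to zero.
\end{lemma}

\begin{proof}
Let $R$ be the set of changed sites, and expand $h$ into orthogonal terms indexed by the $l$-sets $S$ of sites. The term for $S$ vanishes if $|S\cap R|<j$. Otherwise its squared norm and its absolute value at $y'$ are at most $C^{|S\cap R|}\prod_{i\in S\setminus R}|y_i|^2$. The total is at most
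\[
\sum_{i=j}^l\frac{(Cr)^i}{i!}\,\frac{|y|^{2(l-i)}}{(l-i)!}\le(1+o(1))\frac{d^l}{l!}\sum_{i\ge j}\frac{(Crl/d)^i}{i!}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:corr}
Let $G$ be a correction \eqref{eq:corr} that has size $\delta$ w.o.p. Then w.o.p., for all $b$ and all $x$ at distance $r$ from $X_b$:
\begin{enumerate}
\item $|G(x)|=O(\delta)$, and $|G(x)|\le Ck\delta$ if $x\in\T$;
\item the rows $a\ne b$ contribute $O(\delta p^{-0.4})$ to $G(X_b)$, and $\sum_iu_{bi}(|X_{bi}|^2-q+1)=O(\delta p^{0.6})$;
\item $|\mathcal R_bG(x)|\le Ck^2\delta r/p$ if $r\le p/k$;
\item $|G(x)-G(X_b)|=O(\delta r\log p/p)$ if in addition $\max|u_{ai}|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for any fixed family of $e^{O(p)}$ homogeneous polynomials $h$ of degree $k-1$, w.o.p.
\begin{equation}\label{eq:uniform}
\sum_ah(X_a^B)^2\le Ckn\|h\|^2\quad\text{for all }h\text{ in the family.}
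\end{equation}
Put $D'=d^{k-1}/(k-1)!\le Ckn$. By \eqref{eq:newton} and \eqref{eq:reg}, the Gram matrix $e_{k-1}(X_a^B,X_{a'}^B)$ has diagonal at most $(1+o(1))D'$, and its other entries are $O(p^{-3}D')$. So any $p^2$ rows contribute at most $2D'\|h\|^2$ to the sum. In particular, fewer than $p^2$ terms exceed $2D'\|h\|^2/p^2$, and they contribute at most $2D'\|h\|^2$. The sum of the smaller terms has mean at most $n\|h\|^2$. By Chernoff's inequality, it exceeds $Ckn\|h\|^2$ with probability at most $e^{-cp^2}$. This proves \eqref{eq:uniform}.

Note that $knD'/D^2\le Ck^2/p^2$. Given $X^B$, the value $G(x)$ has proxy $C\delta^2p\sum_ag(x,X_a^B)^2$. By \eqref{eq:uniform}, this is $O(\delta^2/p)$, and at most $C\delta^2k^2/p$ if $x\in\T$. A union bound over $x$ proves part 1. Conditioning also on row $b$ gives the first claim of part 2. The second claim is Hoeffding's inequality given $X^B$.

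For parts 3 and 4, let $1\le r\le p/k$; for larger $r$, part 4 follows from part 1. Put $\Delta=x-X_b$, let $R$ be its support, and define
\[
h_1(z)=g(x,z)-g(X_b,z),\qquad h_2(z)=[\mathcal R_bg(\cdot,z)](x).
\]
Lemma \ref{lem:taylor} gives $\|h_j\|^2\le C(kr/p)^jD'/D^2$. We have
\[
\mathcal R_bG(x)=\sum_{(a,i)\in B}u_{ai}\ip{X_{ai}}{\Delta_ih_1(X_a^B)+X_{bi}h_2(X^B_a)} .
\]
Row $b$ contributes at most $C\delta k^2r/p$, by Lemma \ref{lem:taylor} and $\sum_i|u_{bi}|\le\delta p$. For the other rows, condition on $X^B$ and on row $b$, and use $\sum_{i\in R}u_{ai}^2\le\delta^2\sqrt{rp}$. By \eqref{eq:uniform}, their sum has proxy
\[
C\delta^2\frac{k^2}{p^2}\Big(\sqrt{rp}\,\frac{kr}p+p\,\frac{k^2r^2}{p^2}\Big)\le\frac{C\delta^2k^4r^2}{p^2\sqrt{rp}} .
\]
There are at most $(eqp/r)^r\le e^{C\sqrt{rp}}$ cells at distance $r$. A union bound proves part 3.

Finally, $G(x)-G(X_b)$ is the same sum with $g(x,\cdot)$ and $h_1$ in place of $h_1$ and $h_2$. If $\max|u_{ai}|\le\delta$, row $b$ contributes $O(\delta r/p)$, and the other rows have proxy $O(\delta^2r/p^2)$. A union bound with $z=r\log^2p$ proves part 4.
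\end{proof}

\begin{lemma}\label{lem:interp}
W.o.p.\ there are homogeneous polynomials $\ell_a$ of degree $k$ with $\ell_a(X_b)=1\{a=b\}$ and $\max|\ell_a|=O(1)$. If $q=2$ and $\pi$ is uniform, the polynomials $e_{k-1}(X_a,\cdot)$ are also linearly independent w.o.p.
\end{lemma}

\begin{proof}
Let $(\theta_j)$ be an orthonormal basis of the span of the $e_k(X_b,\cdot)$ with $b\ne a$. The projection of $e_k(X_a,\cdot)$ on this span has squared norm $\sum_j\theta_j(X_a)^2$, which is at most $np^{0.02}=o(D)$ by \eqref{eq:hyper}. So the residual $\Psi_a$ has $\|\Psi_a\|^2\ge D/2$, and we take $\ell_a=\Psi_a/\|\Psi_a\|^2$.

For the second claim, the corresponding squared norm is $\sum_{S,S'}\Pi_{SS'}\prod_{i\in S\triangle S'}X_{ai}$. Here $S,S'$ are $(k-1)$-sets, and $\Pi$ is a projection of rank less than $n$. The mean is less than $n\le\frac12\binom p{k-1}$. Each nonempty symmetric difference arises from $O(p^{k-2})$ pairs, so the variance is $O(p^{k-2}n)=O(n^2/p)$. By \eqref{eq:hyper}, this squared norm is w.o.p.\ smaller than $\|e_{k-1}(X_a,\cdot)\|^2=\binom p{k-1}$.
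\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.
\item Bogdan, K., Bosy, M. and Skalski, T. (2022). Maximum likelihood estimation for discrete exponential families and random graphs. \emph{ALEA} 19; arXiv:1911.13143.
\item Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{Proceedings of COLT}.
\item Bovier, A. and Niederhauser, B. (2001). The spin-glass phase-transition in the Hopfield model with $p$-spin interactions. \emph{Adv. Theor. Math. Phys.} 5.
\item Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48.
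\item Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14.
\item Csisz\'ar, I. and Mat\'u\v{s}, F. (2008). Generalized maximum likelihood estimates for exponential families. \emph{Probab. Theory Related Fields} 141.
\item Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24.
\item Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22.
\item Eriksson, N., Fienberg, S. E., Rinaldo, A. and Sullivant, S. (2006). Polyhedral conditions for the nonexistence of the MLE for hierarchical log-linear models. \emph{J. Symbolic Comput.} 41.
\item Gardner, E. (1987). Multiconnected neural network models. \emph{J. Phys. A} 20.
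\item Geyer, C. J. (2009). Likelihood inference in exponential families and directions of recession. \emph{Electron. J. Stat.} 3.
\item Haberman, S. J. (1974). \emph{The Analysis of Frequency Data}. University of Chicago Press.
\item Kahle, T. (2010). Neighborliness of marginal polytopes. \emph{Beitr\"age Algebra Geom.} 51.
\item Kim, J. H. and Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.} 56.
\item Newman, C. M. (1988). Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks} 1.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Rinaldo, A., Fienberg, S. E. and Zhou, Y. (2009). On the geometry of discrete exponential families with application to exponential random graph models. \emph{Electron. J. Stat.} 3; arXiv:0901.0026.
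\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81.
\item Talagrand, M. (2000). Rigorous low-temperature results for the mean field $p$-spins interaction model. \emph{Probab. Theory Related Fields} 117.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\end{list}

\end{document}
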